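# A direct proof of the improved Sudakov inequality

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the improved Sudakov inequality of Litvak, Milman, Pajor and Tomczak-Jaegermann ([LMPT], Theorem 4.3), which we take as the main theorem of their paper. The proof gives the original constants, and also a smaller exponent which is optimal for Euclidean balls.

To state the inequality, let $K\subset\mathbb R^n$ be a symmetric convex body, let $w(K)$ be its Gaussian width, and put $K_\rho=K\cap\rho B_2^n$. Then for all $\rho>0$

$$N(K,8\rho B_2^n)\le\exp\left(2\left(\frac{w(K_\rho)}{\rho}\right)^2\ln\frac{6\,w(K)}{w(K_\rho)}\right).\tag{1.1}$$

The proof in [LMPT] rests on three theorems. Gordon's sharp form of the lower $M^*$-estimate [Go] provides a section of small diameter, a theorem of [LPT] turns this section into a covering of a truncation of $K$, and Sudakov's inequality removes the truncation. One can also iterate Sudakov's inequality over dyadic scales, in the manner of [YB], but this replaces the coefficient $2$ by a larger one. Our proof uses none of these theorems and no Gaussian comparison. It writes the logarithm of the size of a separated set as an integral and bounds the integrand in three elementary ways.

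Section 2 contains the notation and some standard facts. In Section 3 we prove the integral formula, which is due to Guo, Shamai and Verdú [GSV]. The closest earlier use of it is by Zadik [Z], who derived the lower bound in the majorizing measure theorem and noted that his method also gives Sudakov's inequality. Pathak and Zhivotovskiy ([PZ], Section 5.2) likewise obtained Sudakov's inequality from estimation in Gaussian noise. That local widths control estimation errors is familiar in statistics (see [C]). Our contribution is the set of bounds in Section 4, which leads from the formula to (1.1).

The last two sections are supplements. In Section 5 we recover the consequence of (1.1) for random projections ([LMPT], Theorem 5.1). In Section 6 we give a short proof of the lower bound in terms of skeletons ([LMPT], Theorem 6.2, with a misprint corrected), without Dvoretzky's theorem or the theorem of Milman and Szarek [MSz].

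## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and for volume, $B_2^n$ for the Euclidean unit ball, and $\#S$ for the cardinality of $S$. Convex bodies are compact, and symmetric means $K=-K$. We put $R(K)=\max_{x\in K}|x|$.

The least number of translates of $tB_2^n$ that cover $K$ is denoted by $N(K,tB_2^n)$. A set is $t$-separated if all distances between its distinct points exceed $t$. The balls of radius $t$ around a maximal $t$-separated subset of $K$ cover $K$. A $2t$-separated subset of $K$ has at most $N(K,tB_2^n)$ points.

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$, and

$$w(K)=\mathbb E\max_{x\in K}\langle g,x\rangle,\qquad M^*(K)=w(K)/\mathbb E|g|.$$

In [LMPT] the number $w(K)$ is written $\ell(K^0)$. Note that $w(K)\le\sqrt n\,M^*(K)$.

We need two known comparisons of moments, and include their proof.

**Lemma 2.1** *Let $L\subset\mathbb R^n$ be a symmetric convex body and $Z=\max_{x\in L}\langle g,x\rangle$. Then $\operatorname{Var}Z\le R(L)^2/2$, and*

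$$\mathbb EZ^2\le2(\mathbb EZ)^2,\qquad \mathbb EZ^4\le3(\mathbb EZ^2)^2.$$

**Proof:** Let $f$ be an even function in the Gaussian Sobolev space, and let $f_j$ be its Hermite component of degree $j$. Since $f_1=0$,

$$\operatorname{Var}f=\sum_{j\ge2}\mathbb Ef_j^2\le\frac12\sum_{j\ge2}j\,\mathbb Ef_j^2=\frac12\,\mathbb E|\nabla f|^2.$$

This is the Poincaré inequality for even functions (cf. [CFM]). By homogeneity assume $R(L)=1$. Then $Z$ is an even $1$-Lipschitz function of $g$, so $\operatorname{Var}Z\le1/2$ and $\operatorname{Var}(Z^2)\le2\,\mathbb EZ^2$. Also $Z\ge|\langle g,v\rangle|$ for some unit vector $v$, so $(\mathbb EZ)^2\ge2/\pi>1/2$ and $\mathbb EZ^2\ge1$. Both comparisons follow. □

The remaining results of this section are classical, and play no part in the proof of (1.1). A random projection of rank $m$ is the orthogonal projection onto a uniformly distributed $m$-dimensional subspace. Section 5 uses Milman's form of Dvoretzky's theorem and Alexandrov's inequality (see [MSch], [AGM]).

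**Theorem 2.2** *There is an absolute constant $c>0$ with the following property. Let $L\subset\mathbb R^n$ be a symmetric convex body and $P$ a random projection of rank $m$, where $1\le m\le n$.*

*(i) If $L\subset B_2^n$ and $m\le c\,M^*(L)^2n$, then $PL\supset\frac12M^*(L)\,PB_2^n$ with probability at least $1-e^{-2m}$.*

*(ii) One always has $\mathbb E\big(|PL|/|PB_2^n|\big)\le M^*(L)^m$.*

Let $c_{m+1}(T)$ be the infimum of $R(T\cap E)$ over subspaces $E$ of codimension $m$. Section 6 uses the lower $M^*$-estimate [PT].

**Theorem 2.3** *There is an absolute constant $C$ such that $c_{m+1}(T)\le C\,w(T)/\sqrt m$ for every symmetric compact convex set $T\subset\mathbb R^n$ and every $1\le m\le n$.*

## 3 Entropy as an integral

Let $S\subset\mathbb R^n$ be a finite non-empty set, and let $X$ be uniform on $S$ and independent of $g$. For $s>0$ put $Y=sX+g$. Given $X$ and $g$, choose a second point $X'\in S$, taking $X'=x$ with probability

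$$p_x=\frac{e^{-|Y-sx|^2/2}}{\sum_{y\in S}e^{-|Y-sy|^2/2}}.$$

By Bayes' rule $p_x=\mathbb P(X=x\mid Y)$. Hence $X$ and $X'$ are independent and identically distributed given $Y$. Define

$$D=X'-X,\qquad h=\mathbb E(D\mid X,g)=\mathbb E(X\mid Y)-X,$$

$$u(s)=\mathbb E\langle g,D\rangle=\mathbb E\langle g,h\rangle.$$

The next lemma is the formula of [GSV], together with standard consequences of the symmetry between $X$ and $X'$ (the Nishimori identity).

**Lemma 3.1** *For every $s>0$,*

$$u(s)=\frac s2\,\mathbb E|D|^2=s\,\mathbb E|h|^2.\tag{3.1}$$

*Moreover,*

$$\ln\#S=\int_0^\infty u(s)\,ds.\tag{3.2}$$

**Proof:** The vector $g-sD=Y-sX'$ has the same law as $Y-sX=g$. Expanding $\mathbb E|g-sD|^2=\mathbb E|g|^2$ gives the first equality in (3.1). The mean square distance between two independent copies of a vector is twice its mean square distance from its mean. Applied conditionally on $Y$, this gives the second equality.

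For $s\ge0$ let

$$H(s)=\mathbb E\ln\sum_{x\in S}\exp\left(s\langle g,x-X\rangle-\frac{s^2}2|x-X|^2\right).$$

Clearly $H(0)=\ln\#S$. The term $x=X$ equals $1$, while the other terms are at most $e^{|g|^2/2}$ and tend to $0$ as $s\to\infty$. So $H(s)\to0$ by dominated convergence. The terms of the sum are proportional to the $p_x$, and therefore

$$H'(s)=\mathbb E\big(\langle g,D\rangle-s|D|^2\big)=u(s)-2u(s)=-u(s).$$

We may differentiate under the expectation because the derivative of the logarithm is at most $C_S(|g|+s)$ in absolute value, with $C_S$ depending only on $S$. Integration gives (3.2). □

## 4 The improved Sudakov inequality

For a symmetric convex body $K$ and $\rho>0$ set

$$F(\rho)=\frac{w(K)}{w(K_\rho)}\ge1,\qquad k(\rho)=\frac1{\rho^2}\,\mathbb E\max_{x\in K_\rho}\langle g,x\rangle^2.$$

By Lemma 2.1 we have $k(\rho)\le2(w(K_\rho)/\rho)^2$. Thus the following theorem contains (1.1).

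**Theorem 4.1** *For every symmetric convex body $K\subset\mathbb R^n$ and every $\rho>0$,*

$$N(K,8\rho B_2^n)\le\big(6F(\rho)\big)^{k(\rho)}.$$

**Proof:** By scaling assume $\rho=1$. Write $F=F(1)$, $Z=\max_{x\in K_1}\langle g,x\rangle$ and $k=k(1)=\mathbb EZ^2$. Let $S$ be a maximal $8$-separated subset of $K$, so that $N(K,8B_2^n)\le\#S$. We use the notation of Section 3 for this set.

If $z\in2K$, then $z/\max\{|z|,2\}\in K_1$, and hence

$$\langle g,z\rangle\le Z\max\{|z|,2\}.\tag{4.1}$$

Since $K$ is symmetric and convex, this applies to both $z=D$ and $z=h$. We now bound $u=u(s)$ in three ways.

First, $\mathbb E\langle g,X\rangle=0$ and $X'\in K$, so

$$u=\mathbb E\langle g,X'\rangle\le w(K)=F\,\mathbb EZ\le F\sqrt k.\tag{4.2}$$

Second, (4.1) gives $2\langle g,h\rangle\le Z^2/s+s(|h|^2+4)$. Taking expectations and using (3.1), we get $2u\le k/s+u+4s$, that is,

$$u\le\frac ks+4s.\tag{4.3}$$

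Third, either $D=0$ or $|D|>8$, so (4.1) gives $\langle g,D\rangle\le Z|D|\le8^{-1/2}Z|D|^{3/2}$. By Hölder's inequality, Lemma 2.1 and (3.1),

$$u^4\le\frac{\mathbb EZ^4}{64}\,\big(\mathbb E|D|^2\big)^3\le\frac{3k^2}{64}\left(\frac{2u}s\right)^3,\qquad\text{whence}\qquad u\le\frac{3k^2}{8s^3}.\tag{4.4}$$

Put $b=\sqrt k/2$. In (3.2) use (4.2) on $(0,b/F)$, (4.3) on $(b/F,b)$ and (4.4) on $(b,\infty)$. This gives

$$\ln\#S\le b\sqrt k+\big(k\ln F+2b^2\big)+\frac{3k^2}{16b^2}=k\left(\ln F+\frac74\right).$$

Since $e^{7/4}<6$, the theorem is proved. □

**Remarks.** 1. The exponent $k(\rho)$ cannot be multiplied by a constant smaller than $1$. Indeed, for $K=RB_2^n$ with $R\ge\rho$ we have $k(\rho)=n$ and $F(\rho)=R/\rho$, while $N(K,8\rho B_2^n)\ge(F(\rho)/8)^n$ by comparing volumes. Now let $R\to\infty$.

2. Lemma 2.1 also gives $k(\rho)\le(w(K_\rho)/\rho)^2+1/2$. The argument in [LMPT] rounds this last number up to an integer codimension, and reaches the coefficient $2$ by using $w(K_\rho)/\rho\ge1$ for $\rho<R(K)$. For thin bodies this ratio can be close to $\sqrt{2/\pi}$. The proof above involves no rounding and covers these bodies too.

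3. Sudakov's inequality is a consequence. As $F^{-2}\ln(6F)\le\ln6$ for $F\ge1$, inequality (1.1) yields $\ln N(K,8\rho B_2^n)\le2\ln6\cdot(w(K)/\rho)^2$.

## 5 Random projections

As in [LMPT], inequality (1.1) shows that a body for which Sudakov's inequality is nearly sharp has proportional random projections of bounded volume ratio. This property is called quasi $M$-position there. We follow their deduction, with Alexandrov's inequality in place of Urysohn's.

**Corollary 5.1** *There is an absolute constant $c_0>0$ such that the following holds for $0<\varepsilon<1$ and $c_\varepsilon=c_0\sqrt{\varepsilon/\ln(2/\varepsilon)}$. Suppose that a symmetric convex body $K\subset\mathbb R^n$ satisfies $M^*(K)=1$ and $N(K,8B_2^n)\ge e^{\varepsilon n}$. If $m=[c_\varepsilon^2n]\ge1$ and $P$ is a random projection of rank $m$, then with probability at least $1-e^{-m}$*

$$c_\varepsilon PB_2^n\subset PK\qquad\text{and}\qquad\left(\frac{|PK|}{|PB_2^n|}\right)^{1/m}\le\frac1{c_\varepsilon}.$$

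**Proof:** Let $\mu=M^*(K_1)\le1$. Then $F(1)=1/\mu$, and (1.1) gives $\varepsilon\le2\mu^2\ln(6/\mu)$. In particular $\varepsilon\le12\mu$, and substituting this into the logarithm gives $\mu^2\ge\varepsilon/(2\ln(72/\varepsilon))$. So for a small enough $c_0$ we have $c_\varepsilon\le\mu\min\{\sqrt c,e^{-2}\}$, where $c$ is the constant of Theorem 2.2.

By Theorem 2.2(i) for $K_1$, the inclusion fails with probability at most $e^{-2m}$. By Theorem 2.2(ii) for $K$ and Markov's inequality, the volume bound fails with probability at most $c_\varepsilon^m\le e^{-2m}$. Finally, $2e^{-2m}\le e^{-m}$. □

## 6 Skeletons and lower bounds for covering numbers

This section is independent of Sections 3–5. It uses the fact that separated subsets of a convex set can be superposed at different scales, an idea that appears in [AMS].

**Theorem 6.1** *For every $\delta\in(0,1)$ there is $\alpha=\alpha(\delta)>0$ with the following property. Let $K\subset\mathbb R^n$ be a symmetric convex body and $0<\beta\le R(K)$. Let $T=\operatorname{conv}(S\cup-S)$, where $S$ is a non-empty $2\alpha\beta$-separated subset of $K_\beta$. If $1\le m\le n$ and $c_{m+1}(T)\ge a>0$, then*

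$$N(K_\beta,\alpha\beta B_2^n)\ge\delta^{-a^2m/(2\beta^2)}.$$

**Remarks.** 1. Theorem 6.2 of [LMPT] is stated with separation $2\alpha a$, but its proof uses $2\alpha\beta$. The change is necessary. Take $\beta=1$ and $K=\operatorname{conv}(\pm e_1,(1+2\alpha)aB_2^n)$, with $a$ small in terms of $\alpha$. A maximal $2\alpha a$-separated set then gives $T\supset aB_2^n$, so one may take $m=n-1$. However, $N(K,\alpha B_2^n)$ stays bounded as $n\to\infty$.

2. A remark in [LMPT] gives $\alpha$ of order $\delta$ up to logarithmic factors. The value of $\alpha$ obtained below is smaller, so we do not recover that refinement.

**Proof:** Assume $\beta=1$. With $C$ from Theorem 2.3, fix an integer $j\ge\max\{2,8C^2\ln(1/\delta)\}$ and put

$$\varepsilon=j^{-1/2},\qquad\theta=\varepsilon/8,\qquad\alpha=\theta^j,\qquad N=N(K_1,\alpha B_2^n).$$

Let $A$ be a maximal $\varepsilon$-separated subset of $K_1$. Since $K_1$ has diameter $2$, we have $\#A\ge2$. The points

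$$\frac12\sum_{i=0}^{j-1}\theta^ix_i,\qquad x_0,\dots,x_{j-1}\in A,$$

lie in $K_1$. If two sequences first differ at index $i$, then the distance between the corresponding points exceeds

$$\frac{\theta^i}2\left(\varepsilon-\frac{2\theta}{1-\theta}\right)\ge2\theta^{i+1}\ge2\alpha.$$

Hence $(\#A)^j\le N$. We also have $\#S\le N$.

For $M\ge2$ and at most $M$ vectors $z_i$ of length at most $r$, the usual Gaussian maximal inequality gives $\mathbb E\max_i|\langle g,z_i\rangle|\le r\sqrt{2\ln(2M)}\le2r\sqrt{\ln M}$. Write each point of $S$ as a point of $A$ plus a vector of length at most $\varepsilon$. Then

$$w(T)\le2\sqrt{\ln\#A}+2\varepsilon\sqrt{\ln N}\le4\sqrt{(\ln N)/j}.$$

By Theorem 2.3, $a\sqrt m\le C\,w(T)$. Therefore $\ln N\ge ja^2m/(16C^2)\ge\frac12a^2m\ln(1/\delta)$. □
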